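\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{sproof}{\noindent\emph{Sketch of proof:}}{\qed\medskip}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\face}{face}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Perfectly Private Cache-Aided Delivery with a Limited Encoder Buffer: Worst-Case Key Sizes and a Sharp Memory Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The response of a caching server reaches an encoder in $L$ blocks. It is correlated with a private attribute $X$ that takes $m$ values and that the encoder does not observe. The encoder is randomized, shares a secret key with the users, and carries one of $\sigma$ private states from block to block. Its output must be independent of $X$ and must convey the response without error. Zamani and Skoglund posed the case $\sigma=1$ as an open problem. We study the number of key values needed in the worst case over all joint distributions. For $\sigma=1$ it is exactly $1+L(m-1)$, and the optimal code comes from a fixed-point argument. In general there is a sharp threshold at $\sigma=m$. With at least $m$ states, exactly $m$ key values are needed, however long the response is. With even one state fewer, $\log L-O(\log\log L)$ key bits are needed for fixed $m$, which is asymptotically as many as with no memory at all. When the demands arrive one at a time from a library of unrestricted size, we find the exact worst-case key size for all $L$, $m$ and $\sigma$. It is exponential in $L$ below the same threshold. Finally, with $Lm$ states and $m$ key values, the message can be kept within $\log L+2\log m+1$ bits of the fixed-length response.
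\end{abstract}

\section{Introduction}
Consider a server that stores $N$ files of $F$ bits and serves $K$ cache-equipped users over a shared link, as in \cite{man}. The files are correlated with a private attribute $X$ that takes $m\ge2$ values, and an adversary listens to the link. An encoder is placed between the server and the link. It receives the response of the server as blocks $S_1,\ldots,S_L$ and transmits a message $C_t$ after each block. It shares a key $W$ with the users and can read its earlier messages from a public cache. It does not observe $X$, and between two blocks it can keep only one of $\sigma$ private states. The users must decode without error, and $(C_1,\ldots,C_L)$ must be independent of $X$.

Zamani and Skoglund \cite{zs} introduced cache-aided delivery with perfect privacy. Their two-part codes encrypt $X$ with a key of $m$ values and then describe the whole response through a variable independent of $X$. In \cite[Sec.~V]{zs} they formulate the model above with $\sigma=1$, suggest that similar schemes apply, and leave it open. The difficulty is that such an encoder has neither $X$ nor the whole response. Spending a fresh key on every block works, but it takes $m^L$ key values. We ask how much key is really needed, and how the answer depends on the buffer.

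Lossless compression with perfect privacy of an attribute was developed in \cite{sbp,sp} as a relaxation of Shannon's cipher system \cite{shannon}, and the bounds were refined in \cite{zero}. The closest earlier work is \cite{seq}. There the demands arrive one at a time and one key of $m$ values serves them all, but the encoder observes $X$. For a mechanism that does not observe $X$ and sees all the data at once, the private outputs are described by a polytope of posterior distributions \cite{rg}. We use this description throughout. Zero-delay encryption of an entire memoryless source is treated in \cite{km}, where the key length is linear in the stream length. Short keys suffice for approximate notions of secrecy \cite{rw,ds,le}, which do not give exact independence.

Key size below means the number of key values, in the worst case over all joint distributions. The contributions are as follows.\\
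\textbf{(i)} Section~\ref{sec:model} extends the model of \cite[Sec.~V]{zs} to encoders with $\sigma$ states.\\
\textbf{(ii)} Section~\ref{sec:prelim} collects the tools, including a topological lemma on polytopes.\\
\textbf{(iii)} Section~\ref{sec:main} contains four results.
\begin{itemize}
\item For $\sigma=1$ the key size is exactly $1+L(m-1)$. So $m^L$ is exponentially too large, while the $m$ values used in \cite{zs} do not suffice once $L\ge2$.
\item For $\sigma\ge m$ the key size is $m$. For fixed $m$ and every $\sigma<m$, it is linear in $L$ up to a factor $O(\log^3L)$.
\item If the demands arrive one at a time from a library of any size, an explicit recursion gives the exact key size for all $L,m,\sigma$. Its value is $m(m/\sigma)^{L-1}$ when $\sigma$ divides $m$.
\item With $Lm$ states and $m$ key values, privacy adds at most $\log L+2\log m+1$ bits to the whole fixed-length response.
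\end{itemize}
\textbf{(iv)} Section~\ref{sec:app} applies the results for known demands to a server that runs the scheme of \cite{man}.\\
Section~\ref{sec:concl} lists what remains open.

\section{System Model and Problem Formulation}\label{sec:model}
We write $[n]=\{1,\ldots,n\}$ and $S^t=(S_1,\ldots,S_t)$, and $\log$ has base two. A \emph{source} is a joint distribution $P$ of an attribute $X\in[m]$, with $P_X>0$, and a stream $S^L\in\cS^L$, where $\cS$ is finite. For blocks of $B$ bits, $|\cS|=2^B$. The key $W$ is uniform on $[T]$ and independent of the source.

An encoder with $\sigma$ states starts in the state $J_0=1$. At time $t$ it draws a message $C_t$ from a finite set, and a new state $J_t\in[\sigma]$, according to a kernel
\begin{equation}\label{eq:enc}
P_{C_tJ_t|S_t,J_{t-1},W,C^{t-1}}.
\end{equation}
In particular, given $S^t$, the pair $(W,C^t)$ is independent of all other source variables. The encoder is \emph{lossless} if one function of $(C^L,W)$ returns the input with probability one, for every input in $\cS^L$ and every key. It is \emph{perfectly private} if
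\begin{equation}
I(X;C^L)=0.
\end{equation}
A \emph{code} is an encoder with both properties. It may depend on $P$. Let $T(P,\sigma)$ be the least $T$ for which a code with $\sigma$ states exists, and define
\begin{equation}
T^*(L,m,\sigma)=\sup_{\cS,\,P}T(P,\sigma).
\end{equation}

We also consider \emph{sequential demands}, as in \cite{seq}. A finite library of $\cS$-valued files $(Y_d)_d$ is jointly distributed with $X$. At time $t$ a demand $d_t$ is announced publicly, and $S_t=Y_{d_t}$. The kernel \eqref{eq:enc} may depend on $L$ and $d^t$, but not on later demands. The encoder must be a code for every $d^L$. We denote by $T^*_{\rm seq}(L,m,\sigma)$ the supremum of the least key size over all such libraries.

\begin{remark}
In \cite[Sec.~V]{zs} each block overwrites the buffer, and the encoder uses only that block, the key and the public cache. This is the case $\sigma=1$. A larger $\sigma$ reserves $\log\sigma$ buffer bits for information carried between blocks. We do not restrict the public cache, the computation within a step, or the private randomness.
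\end{remark}

\begin{remark}
The stream is taken as given: the server runs an ordinary caching scheme, and privacy is the task of the encoder. If $X$ were also supplied to the encoder, the method of \cite{seq} would apply.
\end{remark}

\section{Preliminaries and Background}\label{sec:prelim}
The lemmas of this section are proved in Appendix~A. Let $r_t\le m$ be the rank of the matrix $P_{XS^t}$. The first lemma shows that the marginal distribution of the stream is irrelevant.

\begin{lemma}\label{lem:marg}
Let $R$ be a positive distribution on $\cS^L$, and let $\delta>0$ be such that
\[
P'(s^L|x)=R(s^L)+\delta\big(P(s^L|x)-P(s^L)\big)
\]
is positive. With $P'_X=P_X$, the source $P'$ has stream distribution $R$. It has the same ranks $r_t$ and the same codes as $P$.
\end{lemma}

Hence all our lower bounds for $T^*$ also hold for positive sources with a uniform stream. For such sources, losslessness is the usual zero-error condition. When constructing codes we assume $P>0$. This is achieved with $\delta=1/2$ and $R$ the average of $P_{S^L}$ and the uniform distribution. For sequential demands, the new distribution of $(X,S^t)$ still depends only on $d^t$.

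Following \cite{rg}, define the polytope
\[
Q_t=\Big\{\pi\in\mathbb R_{\ge0}^{\cS^t}:\ \sum_a\pi(a)P_{X|S^t=a}=P_X\Big\}.
\]
Its members are probability vectors, and $Q_0$ is a point. The transcript $C^t$ is independent of $X$ if and only if every posterior $P_{S^t|C^t=c^t}$ lies in $Q_t$. For a point of a polytope, $\face(\cdot)$ denotes the smallest face containing it. In $Q_t$, $\face(\pi)$ consists of the members supported in $\supp\pi$, and therefore
\begin{equation}\label{eq:dim}
|\supp\pi|\le\dim\face(\pi)+r_t.
\end{equation}
For $b=as\in\cS^{t+1}$ we call $b^-=a$ the parent of $b$. Every $\pi\in Q_t$ has an extension $\pi^+\in Q_{t+1}$, given by
\[
\pi^+(as)=\pi(a)\,\Pp(S_{t+1}=s\mid S^t=a).
\]

A \emph{configuration} at time $t$ consists of $\pi\in Q_t$ and nonempty sets $\cW_a\subseteq[T]$ for $a\in\supp\pi$. Its \emph{load} is the largest number of these sets that contain a common key. The encoder is in this configuration after $c^t$ if
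\begin{equation}\label{eq:conf}
\Pp(S^t=a,W=w\mid c^t)=\pi(a)\frac{\one\{w\in\cW_a\}}{|\cW_a|}.
\end{equation}
If the load is at most $\sigma$, the encoder can remember $S^t$ with $\sigma$ states, by storing its position in the list $\{a:W\in\cW_a\}$. If the load is one, the users know $S^t$ as well. The next lemma adds key sets to the classical splitting of posteriors \cite{am}.

\begin{lemma}\label{lem:step}
Let the encoder be in the configuration $(\pi,(\cW_a))$. Let $\pi^+=\sum_j\mu_j\pi_j$ be a finite convex combination with $\mu_j>0$ and $\pi_j\in Q_{t+1}$. Suppose that integers $\sigma'$ and $1\le k_j(b)\le|\cW_{b^-}|$, $b\in\supp\pi_j$, satisfy
\begin{equation}\label{eq:load}
\sum_{b\in\supp\pi_j:\ w\in\cW_{b^-}}\frac{k_j(b)}{|\cW_{b^-}|}\le\sigma'\quad\text{for all }j,w.
\end{equation}
Then there is an encoding step with at most $|\cS|\sum_a|\cW_a|$ outputs such that each output leads, for some $j$, to a configuration $(\pi_j,(\cW'_b))$ with $|\cW'_b|=k_j(b)$ and load at most $\sigma'$.
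\end{lemma}

We also need a variant of the cellular approximation theorem \cite{hatcher} in which the map must avoid a moving convex set.

\begin{lemma}\label{lem:top}
Let $\Delta$ be a simplex and $Q$ a polytope. Let $\cG(n)\subseteq Q$, $n\in\Delta$, be convex, possibly empty, sets with a compact graph. Let $p:\Delta\to Q$ be continuous with $p(n)\notin\cG(n)$ for all $n$. Then there is a continuous $q:\Delta\to Q$ such that, for all $n$,
\begin{gather*}
q(n)\notin\cG(n),\qquad q(n)\in\face(p(n)),\\
\dim\face(q(n))\le\dim\face(n).
\end{gather*}
\end{lemma}

The last two lemmas are used for the converses. For an arbitrary code and $a\in\cS^t$, let $\cW(a,c^t)$ be the set of keys with which the input $a$ produces $c^t$ with positive probability.

\begin{lemma}\label{lem:keys}
Every code with $\sigma$ states satisfies the following.
\begin{itemize}
\item[(a)] $\cW(a,c^t)=\bigcup_{c_{t+1}}\cW(as,c^{t+1})$ for every $s\in\cS$ and $t<L$.
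\item[(b)] For each $c^t$, a key belongs to at most $\sigma$ of the sets $\cW(a,c^t)$, and to at most one of them if $t=L$.
\end{itemize}
\end{lemma}

Let $u$ be the uniform distribution on $[m]$. Put $g(0)=0$ and $g(s)=\mathbf e_s-u$ for $s\in[m]$, where $\mathbf e_s$ is the point mass at $s$.

\begin{lemma}\label{lem:layer}
Let $\Omega_1,\ldots,\Omega_L\in\{0,\ldots,m\}$ be source variables with $\E[g(\Omega_i)|S^t]=0$ whenever $i>t\ge0$. Let $0<\lambda\le1/2$, and define the attribute by
\begin{equation}\label{eq:attr}
P_{X|\Omega^L,S^L}=u+\sum_{i=1}^L\lambda^{L+1-i}g(\Omega_i).
\end{equation}
Then every code satisfies $\|\E[g(\Omega_t)|C^t]\|_1\le4\lambda$ almost surely, for all $t\in[L]$.
\end{lemma}

\section{Main Results}\label{sec:main}
We first solve the case $\sigma=1$ and then locate the memory threshold. After that we turn to sequential demands and to the message length. Throughout, $m\ge2$ and $L\ge1$. Complete proofs are in Appendix~A.

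\subsection{Exact key size without carried memory}
\begin{theorem}\label{th:one}
We have
\[
T^*(L,m,1)=1+L(m-1).
\]
More precisely, every source has a code with $\sigma=1$ and
\begin{equation}\label{eq:T}
T=1+\sum_{t=1}^L(r_t-1),
\end{equation}
in which $S^t$ is a function of $(C^t,W)$ and each $C_t$ takes at most $T|\cS|$ values.
\end{theorem}

\begin{sproof}
Each prefix that the adversary considers possible holds a set of keys. It must divide them among its extensions before it is known which of these will have to split later. If no allocation of keys works, we construct a posterior that defeats each allocation and depends continuously on it. An allocation to $k$ prefixes has $k-1$ degrees of freedom, so by Lemma~\ref{lem:top} the next defeating posterior needs at most $k+r_{t+1}-1$ prefixes. Brouwer's theorem then gives an allocation that is supported on at most $T$ streams and gives each of them less than one key, which is impossible. For the converse, we exhibit $m-1$ prefixes that must always remain possible, each of which can be forced to lose a key in every step.
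\end{sproof}

This dimension count was suggested by the Borsuk--Ulam type theorem that Simon, Spie\.z and Toru\'nczyk used for repeated games \cite{sst}. The proof does not rely on that theorem.

\begin{remark}
The value $1+L(m-1)$ is also exact for a causal encoder with unlimited memory if each block must be decoded without delay. Indeed, the converse uses only the conclusions of Lemma~\ref{lem:keys} with $\sigma=1$, and these hold for such an encoder.
\end{remark}

\begin{example}
Let $S^L$ be i.i.d.\ bits with an unknown bias $\theta$. Let $X$ select one of $L+1$ distinct biases, so that $r_t\le t+1$. The probability of any transcript is a polynomial in $\theta$ of degree at most $L$. If it takes the same value at $L+1$ points, it is constant. Thus $1+L(L+1)/2$ key values hide every $\theta\in[0,1]$ perfectly, with zero delay.
\end{example}

\subsection{A sharp memory threshold}
\begin{theorem}\label{th:thr}
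If $\sigma\ge m$, then $T^*(L,m,\sigma)=m$. If $\sigma<m$ and $L\ge2$, then
\begin{equation}\label{eq:thr}
\frac{c_mL}{\log^3L}\le T^*(L,m,\sigma)\le1+L(m-1),
\end{equation}
where $c_m>0$ depends only on $m$.
\end{theorem}

\begin{sproof}
The main part is the lower bound in \eqref{eq:thr}. Time is divided into windows. In each window the stream carries one uniform symbol from $[m]$, at a random time drawn from a set that depends on the past. By Lemma~\ref{lem:layer}, the encoder must mask this symbol at once. It can do so without spending key if other possible pasts carry a symbol at the same time. However, at most $T\sigma$ pasts are possible, and we choose the sets of times to form an expander, so that such coincidences are rare. The symbol is then nearly uniform given the true past and the transcript, while the key narrows it down to $\sigma<m$ values. Each window therefore uses up a constant amount of key entropy, and $O(\log T)$ windows exhaust the key.
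\end{sproof}

\begin{remark}
For fixed $m$, the worst-case key length is $(1+o(1))\log L$ bits for each $\sigma\in\{1,\ldots,m-1\}$, and it is $\log m$ bits for $\sigma=m$. To first order, the whole benefit of memory comes from the $m$-th state.
\end{remark}

\subsection{Exact key--memory trade-off for sequential demands}
The code of Theorem~\ref{th:one} uses the distribution of future blocks. The next result shows that this is unavoidable.

\begin{theorem}\label{th:seq}
Let $\bar\sigma=\min\{\sigma,m\}$, and define
\[
T_1=m,\qquad T_{i+1}=\lceil mT_i/\bar\sigma\rceil\quad(i\ge1).
\]
Then $T^*_{\rm seq}(L,m,\sigma)=T_L$ for all $L,m,\sigma$.
\end{theorem}

\begin{sproof}
The encoder keeps the posterior at a vertex of $Q_t$, so at most $m$ prefixes are possible. A key can follow $\bar\sigma$ of them, so each inherits about a fraction $\bar\sigma/m$ of the keys of its parent. For the converse, we build a library in which any chosen prefix can be forced to split into $m$ extensions. The demands then follow the extension with the fewest keys.
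\end{sproof}

\begin{example}
Let $m=4$ and $L=1000$. With sequential demands, the worst-case key has $2000$ bits for $\sigma=1$, $1001$ bits for $\sigma=2$, and $2$ bits for $\sigma=4$. With known demands and $\sigma=1$ it has $3001$ values, which is less than $12$ bits.
\end{example}

\subsection{Length of the delivered message}
The code of Theorem~\ref{th:one} adds at most $\lceil\log T\rceil$ bits to each block. With logarithmic memory, a logarithmic overhead is paid only once.

\begin{theorem}\label{th:len}
Let $|\cS|=2^B$ and $\sigma\ge1+(L-1)(m-1)$. For every source, and also for sequential demands, there is a code with $T=m$ whose total length is
\begin{equation}\label{eq:len}
LB+\big\lceil\log\big(m(1+L(m-1))\big)\big\rceil
\end{equation}
bits.
\end{theorem}

\begin{sproof}
A posterior on $n$ prefixes has $n2^B$ extensions. We split it into at most $2^B$ private posteriors, each on at most $n+m-1$ prefixes, so a block is sent with $B$ bits and no key. The key is used once, at the end, to identify the true stream.
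\end{sproof}

The splitting is a rounding by linear dependencies, in the spirit of \cite{bg}. Carrying an index forward and releasing it at the end is familiar from asymmetric numeral systems \cite{duda}.

\section{Application: Coded Caching Through a Limited Buffer}\label{sec:app}
Let $N\ge K$, let each cache hold $MF$ bits, and let $p=KM/N\in\{0,\ldots,K-1\}$. The scheme of \cite{man} splits file $Y_n$ into equal parts $Y_{n,A}$, indexed by the $p$-subsets $A$ of $[K]$. User $k$ stores the parts with $k\in A$. For demands $(d_1,\ldots,d_K)$, the response consists of the sums
\begin{equation}\label{eq:man}
\bigoplus_{j\in\gamma}Y_{d_j,\gamma\setminus\{j\}},\qquad\gamma\subseteq[K],\ |\gamma|=p+1.
\end{equation}
We assume that these $F(K-p)/(p+1)$ bits form $L$ blocks of $B$ bits. As in \cite[Sec.~V]{zs}, the encoder knows the demands, and each user has to decode only its own file, with the help of its cache. This weaker requirement does not affect the lower bounds.

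\begin{corollary}\label{cor}
For every joint distribution of $X$ and the files, and all demands, the codes of Theorems~\ref{th:one}, \ref{th:thr} and~\ref{th:len} give perfectly private zero-error delivery.

Conversely, let the files be independent and uniform, let the demands be distinct, and let $2^B>m$. Then each lower bound on the key size in Theorems~\ref{th:one} and~\ref{th:thr} holds for some attribute with $m$ values. Moreover, any prefix-free message produced from this response has average length at least $LB$, so \eqref{eq:len} is within $\log L+2\log m+1$ bits of the optimum.
\end{corollary}

For instance, take $N=K=2$, $M=1$, $F=2^{20}$, $B=512$ and $m=4$, so that $L=1024$. Without carried memory the worst-case key has exactly $3073$ values, and $12$ extra bits per block suffice. With $12$ bits of carried memory, a key of $4$ values and $14$ extra bits in total suffice.

\section{Conclusion}\label{sec:concl}
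For an encoder that does not observe the attribute, the worst-case key size in the limited-buffer model of \cite{zs} is exactly $1+L(m-1)$. It stays bounded as the response grows if and only if the encoder can carry at least $m$ states between blocks. For sequential demands the same threshold separates constant from exponential key size, and the trade-off is known exactly.

Three questions remain open. For known demands and $1<\sigma<m$, we have not determined the dependence on $m$ or closed the logarithmic gap in \eqref{eq:thr}. We have not characterized the least average length for nonuniform responses. Finally, Theorem~\ref{th:one} is an existence result and does not give an efficient construction.

\section*{Appendix A}
\subsection*{Proof of Lemma~\ref{lem:marg}:}
The differences $P(\cdot|x)-P(\cdot)$ average to zero under $P_X$, so the new stream distribution is $R$. Passing to $P'$ multiplies these differences by $\delta$. An encoder is private exactly when the channel from $S^L$ to $C^L$ maps all of them to zero. Also, $r_t-1$ is the dimension of the span of their marginals on $\cS^t$. Losslessness does not depend on the source.\qed

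\subsection*{Proof of Lemma~\ref{lem:step}:}
Fix $j$ and consider the matrix with entries
\[
k_j(b)\frac{\one\{w\in\cW_{b^-}\}}{|\cW_{b^-}|},\qquad b\in\supp\pi_j,\ w\in[T].
\]
Its entries lie in $[0,1]$, its row sums are $k_j(b)$, and its column sums are at most $\sigma'$. These constraints define an integral polytope, because the incidence matrix of a bipartite graph is totally unimodular. So the matrix is a mixture of $0$--$1$ matrices, each of which describes sets $\cW'_b$ with sizes $k_j(b)$ and load at most $\sigma'$.

Multiply row $b$ by $\pi_j(b)/k_j(b)$ and average over $j$. This expresses
\[
\bar P(b,w)=\pi^+(b)\frac{\one\{w\in\cW_{b^-}\}}{|\cW_{b^-}|}
\]
as a mixture $\sum_c\alpha_cP_c$, where each $P_c$ has the form \eqref{eq:conf} for a configuration of the required kind. By Carath\'eodory's theorem, $|\supp\bar P|\le|\cS|\sum_a|\cW_a|$ terms suffice. By causality, $\bar P$ is the distribution of $(S^{t+1},W)$ given $c^t$. On $(b,w)$ the encoder outputs $c$ with probability $\alpha_cP_c(b,w)/\bar P(b,w)$. By Bayes' rule the new posterior is $P_c$.\qed

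\subsection*{Proof of Lemma~\ref{lem:top}:}
Let $\nu=\dim\Delta$, and let $Q^{(i)}$ be the union of the faces of $Q$ of dimension at most $i$.

\emph{Step 1: separation.} For each $n$ there is an affine function that is positive at $p(n)$ and negative on $\cG(n)$. Since $p$ is continuous and the graph of $\cG$ is compact, the same function works in a neighborhood of $n$. A partition of unity and a rescaling give affine functions $f_n$, continuous in $n$, with
\[
f_n(p(n))=\nu+2,\qquad f_n<0\ \text{ on }\cG(n).
\]

\emph{Step 2: convex targets.} For a vertex $z$ of $Q$, let
\[
U_z=\{n:\ z\in\face(p(n)),\ f_n(z)>\nu+1\}.
\]
This set is open, since the union of the faces that do not contain $z$ is closed. The sets $U_z$ cover $\Delta$, since $f_n$ attains its maximum over $\face(p(n))$ at a vertex. Take an iterated barycentric subdivision of $\Delta$ so fine that the closed star of each vertex $x$ lies in some $U_{z(x)}$, and that $|f_n-f_{n'}|\le1$ on $Q$ whenever $n$ and $n'$ share a simplex.

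Let $\theta$ be a $j$-simplex of the subdivision, with barycenter $n_\theta$. Let $G_\theta$ be the smallest face of $Q$ that contains $z(x)$ for every vertex $x$ of $\theta$, and put
\[
H_\theta=\{f_{n_\theta}\ge\nu+1-j\},\qquad R_\theta=G_\theta\cap H_\theta.
\]
The set $R_\theta$ is convex, and $R_x=\{z(x)\}$ for a vertex $x$. If $\theta'$ is a proper face of $\theta$, then $R_{\theta'}\subseteq R_\theta$, because the function changes by at most one and the threshold drops by at least one. For $n\in\theta$ we have $G_\theta\subseteq\face(p(n))$, and $f_n\ge\nu-j\ge0$ on $R_\theta$. Hence
\begin{equation}\label{eq:R}
R_\theta\subseteq\face(p(n))\setminus\cG(n)\qquad(n\in\theta).
\end{equation}

\emph{Step 3: extension.} By induction on $j$, we define $q$ so that $q(\theta)\subseteq R_\theta\cap Q^{(j)}$ for every $j$-simplex $\theta$. Put $q(x)=z(x)$ on vertices. For $j\ge1$, the map is already defined on $\partial\theta$, with values in $R_\theta\cap Q^{(j-1)}$. Send $n_\theta$ to any point of $R_\theta$ and extend linearly along the segments from $n_\theta$ to $\partial\theta$. The image lies in $R_\theta$ and in a finite union of affine subspaces of dimension at most $j$.

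Suppose that the image has these two properties and lies in $Q^{(i)}$ for some $i>j$. In each $i$-dimensional face $G$ of $G_\theta$, choose a relative interior point $o$ outside these subspaces. If $G\not\subseteq H_\theta$, choose it also outside $H_\theta$, which is possible because $H_\theta$ is closed. Project $G\setminus\{o\}$ radially from $o$ onto $\partial G$. Points of $H_\theta$ stay in $H_\theta$: either $G\subseteq H_\theta$, or $f_{n_\theta}$ increases along the ray from $o$ through such a point. These projections fix the boundaries of the faces, so they combine with the identity on $Q^{(i-1)}$ into a continuous map on the image. Composing with it leaves the values on $\partial\theta$ unchanged and moves the image into $R_\theta\cap Q^{(i-1)}$.

For each of the subspaces $A$, the projection maps $A\cap G$ into the sets $\aff(A\cup\{o\})\cap\aff G'$, where $G'$ is a facet of $G$. They have dimension at most $j$, since $o\notin\aff G'$. So we can repeat the operation until the image lies in $Q^{(j)}$.

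The first two claims now follow from \eqref{eq:R}. The third holds because $n$ lies in a simplex of the subdivision that is contained in $\face(n)$.\qed

\subsection*{Proof of Lemma~\ref{lem:keys}:}
Part (a) holds because $C^t$ does not depend on the next input and some next output is always produced. For (b), suppose that $w$ belongs to more than $\sigma$ of the sets. Then two different prefixes can produce $c^t$ with key $w$ and leave the encoder in the same state. Append the same suffix to both. The two streams can then produce the same $(c^L,w)$, which contradicts losslessness. The case $t=L$ is losslessness itself.\qed

\subsection*{Proof of Lemma~\ref{lem:layer}:}
Since $\sum_i\lambda^{L+1-i}\le1$, the right side of \eqref{eq:attr} is a distribution. Taking $t=0$ in the hypothesis gives $P_X=u$. By causality, $\E[g(\Omega_i)|C^t]=0$ for $i>t$. Privacy therefore gives
\[
\sum_{i\le t}\lambda^{L+1-i}\,\E[g(\Omega_i)|C^t]=0.
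\]
As $\|g\|_1\le2$, we get $\|\E[g(\Omega_t)|C^t]\|_1\le2\sum_{i\ge1}\lambda^i\le4\lambda$.\qed

\subsection*{Proof of Theorem~\ref{th:one}:}
\emph{Step 1: allocations.} Let $T$ be given by \eqref{eq:T}. Define the simplex
\[
\Delta_t=\Big\{n\in\mathbb R_{\ge0}^{\cS^t}:\ \sum_an(a)=T\Big\},
\]
and let $\rho:\Delta_{t+1}\to\Delta_t$ be given by $(\rho n)(a)=\sum_sn(as)$. For $n\in\Delta_t$ define, backwards in $t$,
\begin{align*}
\cF_L(n)&=\{\pi\in Q_L:\ n(a)\ge1\text{ on }\supp\pi\},\\
\cG_t(n)&=\conv\bigcup_{n':\,\rho n'=n}\cF_{t+1}(n'),\\
\cF_t(n)&=\{\pi\in Q_t:\ \pi^+\in\cG_t(n)\}.
\end{align*}
The graph of $\cF_L$ is compact. Compactness of the graph is preserved under the union, under the convex hull (by Carath\'eodory's theorem), and under the preimage. So all these graphs are compact. By backward induction, $\pi\in\cF_t(n)$ implies $n(a)\ge1$ on $\supp\pi$.

\emph{Step 2: a code exists if $\cF_0(T)\ne\emptyset$.} We keep the encoder in a configuration of load one with $\pi\in\cF_t(n)$ and $|\cW_a|=\lfloor n(a)\rfloor$, where $n$ is determined by the transcript. This holds at $t=0$. Given such a configuration, write $\pi^+=\sum_j\mu_j\pi_j$ with $\pi_j\in\cF_{t+1}(n_j)$ and $\rho n_j=n$. Take $k_j(b)=\lfloor n_j(b)\rfloor$. Since $\sum_s\lfloor n_j(as)\rfloor\le\lfloor n(a)\rfloor$, condition \eqref{eq:load} holds with $\sigma'=1$. Lemma~\ref{lem:step} gives the next step, with at most $T|\cS|$ outputs. Since the load is always one, no state is needed and $S^t$ is a function of $(C^t,W)$. The final posterior lies in $Q_L$, so the code is private.

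\emph{Step 3: continuous obstructions.} Suppose that $\cF_0(T)=\emptyset$. We construct continuous maps $\phi_t:\Delta_t\to Q_t$ with $\phi_t(n)\notin\cF_t(n)$ for all $n$, such that for $t\ge1$
\begin{gather}
b\in\supp\phi_t(n)\ \Rightarrow\ b^-\in\supp\phi_{t-1}(\rho n),\label{eq:par}\\
|\supp\phi_t(n)|\le|\supp\rho n|+r_t-1.\label{eq:size}
\end{gather}
Let $\phi_0$ take the only value in $Q_0$. Given $\phi_t$, the map $p(n)=\phi_t(n)^+$ is continuous and $p(n)\notin\cG_t(n)$. Let $q:\Delta_t\to Q_{t+1}$ be the map from Lemma~\ref{lem:top}, and put $\phi_{t+1}=q\circ\rho$. Since $\cF_{t+1}(n)\subseteq\cG_t(\rho n)$, we have $\phi_{t+1}(n)\notin\cF_{t+1}(n)$. The inclusion $q(n)\in\face(p(n))$ gives \eqref{eq:par}. The dimension bound, \eqref{eq:dim}, and $\dim\face(n)=|\supp n|-1$ give \eqref{eq:size}.

\emph{Step 4: a fixed point.} For $n\in\Delta_L$ let
\[
\Gamma(n)(a)=\phi_L(n)(a)\,\max\{0,1-n(a)\}.
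\]
This vector is nonzero, because $\phi_L(n)\notin\cF_L(n)$. By Brouwer's theorem, the map $n\mapsto T\,\Gamma(n)/\|\Gamma(n)\|_1$ has a fixed point $n_L\in\Delta_L$. All entries of $n_L$ are less than one, so $|\supp n_L|>T$. Also $\supp n_L\subseteq\supp\phi_L(n_L)$.

Put $n_{t-1}=\rho n_t$. By \eqref{eq:par} and backward induction, $\supp n_t\subseteq\supp\phi_t(n_t)$ for every $t$. Then \eqref{eq:size} gives
\[
|\supp n_t|\le|\supp n_{t-1}|+r_t-1.
\]
As $|\supp n_0|=1$, we obtain $|\supp n_L|\le T$, a contradiction. This proves \eqref{eq:T}, and the upper bound follows from $r_t\le m$.

\emph{Step 5: converse.} Let $\cS=[m]$. Given $X=m$, let $S^L$ be uniform. Given $X=x<m$, let $S^L=x^{(L)}$, where $x^{(t)}$ is the word of $t$ copies of $x$. Consider a code with $\sigma=1$. We claim that for every $x<m$, $t\ge1$ and $c^t$ of positive probability,
\begin{equation}\label{eq:claim}
|\cW(x^{(t)},c^t)|\ge L-t+1.
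\end{equation}
By privacy, $c^t$ has positive probability given $X=x$, so the set is nonempty. This settles $t=L$. For $t<L$, take a key $w$ in the set, and let $b$ be $x^{(t)}$ followed by the symbol $m$. By Lemma~\ref{lem:keys}(a), $w\in\cW(b,c^{t+1})$ for some $c_{t+1}$. This $c^{t+1}$ has positive probability given $X=m$. By Lemma~\ref{lem:keys},
\[
\cW(x^{(t+1)},c^{t+1})\subseteq\cW(x^{(t)},c^t)\setminus\{w\},
\]
and \eqref{eq:claim} follows by backward induction. Now choose $c_1$ with $\cW(m,c_1)\ne\emptyset$. The sets $\cW(s,c_1)$, $s\in[m]$, are disjoint, so $T\ge1+(m-1)L$.\qed

\subsection*{Proof of Theorem~\ref{th:thr}:}
The upper bounds follow from Theorems~\ref{th:one} and~\ref{th:seq}, since a stream is a library of $L$ files demanded in order. If $X=S_1$, every transcript must be compatible with $m$ different streams, so $T^*\ge m$ for every $\sigma$ by Lemma~\ref{lem:keys}(b).

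Now let $\sigma<m$, and fix an integer $T\ge2$. Put
\begin{gather*}
\epsilon=\frac{m-\sigma}{5m},\quad h=\Big\lceil\frac{\ln T}{\epsilon}\Big\rceil,\quad
D=\Big\lceil\frac{2h}{\epsilon}\ln\frac{2hm}{\epsilon}\Big\rceil,\\
\ell=D\lceil8T\sigma/\epsilon\rceil.
\end{gather*}
We prove that
\begin{equation}\label{eq:goal}
L\ge h\ell\quad\Rightarrow\quad T^*(L,m,\sigma)>T.
\end{equation}
This suffices. Indeed, $h\ell\le\kappa T\log^3T$ for some $\kappa\ge1$ that depends only on $m$. Taking $T=\lfloor L/(\kappa\log^3L)\rfloor$ gives \eqref{eq:thr} with $c_m=1/\kappa$. If this $T$ is less than two, the bound already follows from $T^*\ge m$.

\emph{Step 1: an expander.} We need $(Dm)^{h-1}$ subsets of $[\ell]$, each of size $D$, such that
\begin{equation}\label{eq:exp}
\text{any $i\le T\sigma$ of them cover at least $(1-\epsilon)Di$ points.}
\end{equation}
We use the standard random construction; see, e.g., \cite{ss}. Divide $[\ell]$ into $D$ equal groups, and let each set pick one point from each group, uniformly and independently. Reveal the $Di$ picks of $i$ given sets in order. Each pick repeats an earlier one with conditional probability at most $\epsilon/8$. So at least $k=\lceil\epsilon Di\rceil$ repeats occur with probability at most
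\[
\binom{Di}{k}(\epsilon/8)^k\le(e/8)^k\le e^{-\epsilon Di}.
\]
With $y=2hm/\epsilon$ we have $Dm\le y\ln y+m\le y^2$, and hence $\epsilon D\ge h\ln(Dm)$. By the union bound, \eqref{eq:exp} fails with probability at most $\sum_{i\ge1}(Dm)^{-i}<1$.

\emph{Step 2: the source.} Let $\cS=\{0,\ldots,m\}$. For $j\in[h]$, the $j$-th window is $I_j=\{(j-1)\ell+1,\ldots,j\ell\}$. Write $V_j=S^{j\ell}$. By induction, $V_{j-1}$ takes $(Dm)^{j-1}$ values. Give each value $a$ its own set $A_a$ from Step~1, shifted into $I_j$. Given $V_{j-1}=a$, draw $\tau_j\in A_a$ and $U_j\in[m]$ uniformly and independently. Put $S_{\tau_j}=U_j$, and let the other symbols of the window be $0$. All symbols after time $h\ell$ are $0$.

Then $\E[g(S_i)|S^{i-1}]=0$ for all $i$. Define $X$ by \eqref{eq:attr}, with $\Omega_i=S_i$ and $\lambda=\epsilon/(2\ell)$. Suppose that this source has a code with $\sigma$ states and at most $T$ keys. In Steps~3--5 we fix $j$ and write $V=V_{j-1}$, $\tau=\tau_j$, $U=U_j$ and $\bar C=C^{(j-1)\ell}$.

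\emph{Step 3: the time almost identifies the past.} Let $\pi$ be the posterior of $V$ given $\bar C$. By Lemma~\ref{lem:keys}(b), $|\supp\pi|\le T\sigma$. For $t\in I_j$, let $a_t$ maximize $\pi(a)\one\{t\in A_a\}$. It is a function of $\bar C$. Given $(V,\bar C)$, the time $\tau$ is uniform on $A_V$. Hence, by \eqref{eq:exp},
\begin{align}
\Pp(V=a_\tau\mid\bar C)&=\frac1D\sum_{t\in I_j}\max_a\pi(a)\one\{t\in A_a\}\nonumber\\
&=\frac1D\int_0^1\Big|\bigcup_{a:\,\pi(a)>\xi}A_a\Big|\,d\xi\ \ge\ 1-\epsilon.\label{eq:coll}
\end{align}
This weighted use of expansion is known from sparse recovery \cite{bgiks}.

\emph{Step 4: the symbol is almost uniform.} Let $O=(V,\tau,C^\tau)$ and $\eta=\frac12\E\|P_{U|O}-u\|_1$. For $t\in I_j$ put
\begin{align*}
q_{t,a}&=\Pp(V=a,\tau=t\mid C^t),\\
v_{t,a}&=\E[\one\{V=a\}g(S_t)\mid C^t].
\end{align*}
Since $S_t\ne0$ exactly when $\tau=t$, we have $v_{t,a}=q_{t,a}(P_{U|O=(a,t,C^t)}-u)$. Thus
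\[
\|v_{t,a}\|_1\le2q_{t,a},\qquad\eta=\frac12\sum_{t\in I_j}\E\sum_a\|v_{t,a}\|_1.
\]
Lemma~\ref{lem:layer} gives $\|\sum_av_{t,a}\|_1\le4\lambda$. Bounding the term $a=a_t$ by the triangle inequality, we get
\[
\frac12\sum_a\|v_{t,a}\|_1\le2\lambda+2\sum_{a\ne a_t}q_{t,a}.
\]
Taking expectations, summing over $t$, and using \eqref{eq:coll} yields
\[
\eta\le2\lambda\ell+2\,\Pp(V\ne a_\tau)\le3\epsilon.
\]

\emph{Step 5: each window uses up key entropy.} The variable $O$ determines $S^{\tau-1}$ and $C^\tau$. By Lemma~\ref{lem:keys}(b), $U$ lies almost surely in a set $\Lambda(O,W)\subseteq[m]$ of at most $\sigma$ elements. Under the distribution $P_OP_{W|O}P_{U|O}$, the same event has probability at most $\sigma/m+\eta\le1-2\epsilon$. By data processing for relative entropy, measured in nats,
\[
I(W;U|O)\ge-\ln(1-2\epsilon)\ge2\epsilon.
\]
Let $\Phi_j=H(W|V_j,C^{j\ell})$. The variable $O$ determines $(V_{j-1},C^{(j-1)\ell})$, and $(V_j,C^{j\ell})$ determines $(O,U)$. Therefore
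\[
\Phi_{j-1}-\Phi_j\ge H(W|O)-H(W|O,U)\ge2\epsilon.
\]
Summing over $j\in[h]$ gives $\ln T\ge\Phi_0\ge2\epsilon h\ge2\ln T$. This contradiction proves \eqref{eq:goal}.\qed

\subsection*{Proof of Theorem~\ref{th:seq}:}
\emph{Achievability.} Let $T=T_L$ and $T_0=1$. We keep the encoder in a configuration with $|\cW_a|=T_{L-t}$ for all $a\in\supp\pi$. Once $d_{t+1}$ is known, write $\pi^+$ as a mixture of vertices $\pi_j$ of $Q_{t+1}$. By \eqref{eq:dim}, each has support size at most $m$. Take $k_j(b)=T_{L-t-1}\le T_{L-t}$. The left side of \eqref{eq:load} is at most $mT_{L-t-1}/T_{L-t}$. This is at most $\bar\sigma$, and it equals one in the last step. By Lemma~\ref{lem:step} the load never exceeds $\sigma$, the final load is one, and the final posterior lies in $Q_L$.

\emph{Converse.} Take independent files $Y_a$, uniform on $\cS=[m]$, indexed by the words $a$ over $[m]$ of length less than $L$. Define a path by $\Omega_1=Y_\emptyset$ and $\Omega_t=Y_{\Omega^{t-1}}$. Given the library, draw $X$ from the right side of \eqref{eq:attr}, with $\lambda<m^{-L}/8$.

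Consider demands of the form $d_t=a^{t-1}$ for a word $a^L$. Then $S^t$ and $\Omega^t$ depend only on files whose index has length less than $t$. Hence $\E[g(\Omega_i)|S^t]=0$ for $i>t$. The events $\{S^{t-1}=a^{t-1}\}$ and $\{\Omega^{t-1}=a^{t-1}\}$ coincide. On this event $\Omega_t=S_t$. Off it, $\Omega_t$ is an undemanded file and is uniform given $S^t$. So Lemma~\ref{lem:layer} gives, for all $s\in[m]$,
\begin{equation}\label{eq:split}
\Pp(S^t=a^{t-1}s\mid c^t)\ge\frac1m\Pp(S^{t-1}=a^{t-1}\mid c^t)-4\lambda.
\end{equation}

We choose $a^t$ and $c^t$ recursively so that $\Pp(S^t=a^t|c^t)\ge m^{-t}-8\lambda$. Given $a^{t-1}$ and $c^{t-1}$, demand $d_t=a^{t-1}$. This does not affect the distribution of $(S^{t-1},C^{t-1})$. Choose $c_t$ of positive probability that does not decrease the posterior of $\{S^{t-1}=a^{t-1}\}$. By \eqref{eq:split}, every extension $a^{t-1}s$ then has posterior at least $m^{-t}-8\lambda>0$. Let $a^t$ be the extension that minimizes $k_t=|\cW(a^t,c^t)|$.

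By Lemma~\ref{lem:keys}, the key sets of the $m$ extensions lie in $\cW(a^{t-1},c^{t-1})$ and cover each key at most $\bar\sigma$ times, or at most once if $t=L$. Hence $k_{t-1}\ge\lceil mk_t/\bar\sigma\rceil$ for $t<L$, and $k_{L-1}\ge mk_L\ge m$. By induction $k_{L-i}\ge T_i$, and so $T=k_0\ge T_L$.\qed

\subsection*{Proof of Theorem~\ref{th:len}:}
Call $y\in\mathbb R_{\ge0}^{\cS^{t+1}}$ \emph{balanced} if
\[
\sum_by(b)\big(P_{X|S^{t+1}=b}-P_X\big)=0.
\]
This system has rank at most $m-1$, and a nonzero balanced vector is a multiple of a member of $Q_{t+1}$.

Let $z$ be balanced with $|\supp z|>n\ge1$. Consider the polytope of balanced vectors $y\le z$, and say that $y$ \emph{exhausts} $b$ if $y(b)=z(b)>0$. Both $0$ and $z$ are vertices, so a path of edges joins them. Let $y$ be the first vertex on this path that exhausts at least $n$ coordinates, and let $\bar y$ be the midpoint of the edge leading to it. Since $\bar y$ lies on an edge, at most $m$ coordinates satisfy $0<\bar y(b)<z(b)$. At most $n-1$ coordinates are exhausted by $\bar y$, since the preceding vertex exhausts them too. Thus $|\supp y|\le n+m-1$. The remainder $z-y$ is balanced, and its support is smaller than that of $z$ by at least $n$.

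Put $n_t=1+t(m-1)$, and suppose that the posterior $\pi\in Q_t$ has support size at most $n_t$. Start from $z=\pi^+$, whose support size is at most $n_t2^B$. Remove pieces as above with $n=n_t$, and take the whole remainder once its support size is at most $n_t$. This writes $\pi^+$ as a sum of at most $2^B$ balanced vectors $y_c$, each of support size at most $n_{t+1}$. On $S^{t+1}=b$, the encoder sends the $B$-bit index $c$ with probability $y_c(b)/\pi^+(b)$. The new posterior is proportional to $y_c$. Between blocks the encoder stores the position of $S^t$ in $\supp\pi$, which takes at most $n_{L-1}$ states. No later demand is used.

After the last block, write the posterior as a mixture of at most $n_L$ vertices of its face. The encoder draws a vertex by Bayes' rule and appends its index. That vertex has support size at most $m$. The encoder also appends the position of $S^L$ in this support plus $W$, modulo $m$. The key has not been used before, so the final posterior is the vertex itself and the code is private. The users subtract $W$ and recover $S^L$. The appended pair takes at most $mn_L$ values, which gives \eqref{eq:len}.\qed

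\subsection*{Proof of Corollary~\ref{cor}:}
For achievability, each user recovers the response and then decodes as in \cite{man}.

For the converse, note that with distinct demands each subfile occurs in at most one sum in \eqref{eq:man}. So the response is uniform. The sources used in the lower bounds have at most $m+1$ symbols and embed in $\{0,1\}^B$. By Lemma~\ref{lem:marg} we may give them a uniform stream, and we then generate $X$ from the response. It remains to show that zero-error delivery makes the encoder lossless for the response.

Suppose that responses $s\ne s'$ can produce the same $(c^L,w)$. They differ in the sum indexed by some $\gamma$. Fix $k\in\gamma$ and a database with response $s$. For each $\gamma'$ at which $s$ and $s'$ differ, add the difference to one subfile of that sum. Use $Y_{d_k,\gamma'\setminus\{k\}}$ if $k\in\gamma'$, and any of its subfiles otherwise. User $k$ caches none of these subfiles. The new database therefore has response $s'$, the same cache at user $k$, and a different file $Y_{d_k}$. Both databases have positive probability, so user $k$ errs with positive probability, a contradiction.

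Finally, losslessness gives $H(C^L)\ge H(C^L|W)\ge H(S^L)=LB$, and this bounds the average length of a prefix-free message from below.\qed

\end{document}
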